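# The Price of Small Variance in Entropy Estimation on a Countable Alphabet\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's estimator of Shannon's entropy $H$ has variance $O((1+H)\ln(n)/n)$. This paper determines how far that bound can be lowered. For any prescribed $V>2$, an explicit modification of the estimator has variance at most $V/n$ under every distribution. For arbitrary estimators on the class of distributions with finite entropy, a variance of order $V_n/n$ is compatible with consistency if and only if $V_n\to\infty$. It is compatible with the mean squared error rate of Zhang's estimator, up to a term $O(1/n)$, if and only if $\liminf V_n/\ln n>0$. Among label-invariant estimators whose bias is never positive, and for $V_n\to\infty$ with $V_n=n^{o(1)}$, the modification has the least possible bias at every distribution with a regularly varying logarithmic tail, up to factors $1+o(1)$ in bias and variance. Finally, on any finite alphabet, an estimator whose mean squared error never exceeds that of Zhang's cannot have a smaller absolute bias at any distribution.

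\* *AMS Subject Classifications.* Primary 62G05; secondary 62C15, 94A17. *Keywords and phrases.* Entropy estimation, bias–variance trade-off, lower bounds, Turing's formula.

## 1 Introduction and Summary

Let $P$ be the class of distributions $p=\{p_k\}$ on $\mathbb N$ with $H=H(p)=-\sum_kp_k\ln p_k<\infty$. Let $X_1,\dots,X_n$, $n\ge2$, be an *iid* sample with letter counts $\{y_k\}$. Write $R_p(T)=E_p(T-H)^2$ for the mean squared error of an estimator $T$.

Zhang (2012) expanded $H=\sum_{v\ge1}\zeta_{1,v}/v$, where $\zeta_{1,v}=\sum_kp_k(1-p_k)^v$, and estimated the first $n-1$ terms without bias through Turing's formula. The resulting estimator $\hat H_z$ is consistent on $P$, and
$$H-E_p\hat H_z=B_n(p)=\sum_{v\ge n}\zeta_{1,v}/v .$$
With $h_m=\sum_{j=1}^m1/j$ and $h=h_{n-1}$, Schürmann (2015) showed that
$$\hat H_z=\frac1n\sum_{i=1}^n\hat\ell_i,\qquad \hat\ell_i=h-h_{y_{X_i}-1}\in[0,h].\tag{1}$$

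Zhang's leading result is a variance bound of order $(1+H)\ln(n)/n$, against the order $[\ln n]^2/n$ obtained for the plug-in by Antos & Kontoyiannis (2001). Two questions follow. Are the factors $1+H$ and $\ln n$ necessary? If the variance is pushed lower, how much bias must be accepted?

Later work has mostly treated mean squared error on subclasses of $P$. Jiao, Venkat, Han & Weissman (2015) and Wu & Yang (2016) found the minimax rate on $K$ letters. Cohen, Kontorovich, Koolyk & Wolfer (2021) studied moment conditions on $-\ln p_X$, and Mesner (2025) proved that (1) is efficient when $p_k=o(k^{-2})$. The closest lower bound is that of Han, Jiao & Weissman (2015), who obtained a term of order $H\ln(K)/n$ in the minimax risk on $K$ letters under an entropy constraint. Such bounds do not separate variance from bias, and on $P$ the bias alone can decay arbitrarily slowly.

The estimator studied here is, for $V>0$,
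$$\hat H_V=\min_{a\ge0}\Big\{aV+\frac1n\sum_{i=1}^ng_a(\hat\ell_i)\Big\},\qquad g_a(t)=\frac t{1+at}.\tag{2}$$
Call an estimator *label-invariant* if it depends only on which observations are equal, and *conservative* if $E_pT\le H(p)$ for all $p\in P$. The plug-in and $\hat H_z$ have both properties. Let $\mathcal C_n(V)$ be the class of label-invariant conservative estimators with $Var_p(T)\le V/n$ for all $p\in P$. The results are as follows.

1. $\hat H_V\in\mathcal C_n(V+2)$, with no dependence on $H$ (Theorem 1).
2. Every member of $\mathcal C_n(V)$, $V\geq1$, obeys a finite-sample lower bound on its bias at each $p$ (Theorem 2). For $V\to\infty$ with $V=n^{o(1)}$, the estimators (2) attain this bound asymptotically at all distributions with regularly varying logarithmic tails (Corollary 1).
3. For arbitrary estimators, consistency on $P$ costs an unbounded factor in the variance, which may grow arbitrarily slowly. Keeping the accuracy of $\hat H_z$ throughout $P$ costs a factor of order exactly $\ln n$ (Theorem 3).
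4. On a finite alphabet, any reduction of the bias of $\hat H_z$ increases the mean squared error somewhere (Theorem 4).

Several of the tools have precedents. Bounding changes of the mean by variances and Hellinger distances is a known route to bias–variance inequalities; see Liu & Brown (1993) and Derumigny & Schmidt-Hieber (2023), and Low (1995) for Gaussian models. The form (2) is related to dual formulas for robust means (Ben-Tal *et al.*, 2013) and to soft truncation (Catoni, 2012). The perturbation in Theorem 3 is of the kind used by Han *et al.* (2015). Linking risk comparisons to Markov generators, as in Theorem 4, goes back to Brown (1971) and Johnstone (1984).

Section 2 proves the first three results, Section 3 gives some remarks, and Section 4 proves the fourth.

## 2 Main Results

For $X\sim p$ let $\ell=-\ln p_X$, so that $H=E\ell$. For $V>0$ and $0<L\le\infty$ let
$$G(L)=E(\ell-L)_+,\qquad \Theta_p(V,L)=\min_{a\ge0}\{aV+Eg_a(\ell\wedge L)\}.$$
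It will turn out that $\Theta_p(V,h)$ is essentially the largest mean attainable in $\mathcal C_n(V)$ at a thick-tailed $p$.

The function $g_a(t)$ is increasing and 1-Lipschitz in $t$. It is convex in $a$, with $\partial_ag_a=-g_a^2$. Hence $\Theta_p$ is nondecreasing in both arguments, and for $L\le L'$,
$$\Theta_p(V,L')-\Theta_p(V,L)\le G(L)-G(L').\tag{3}$$
Also,
$$\Theta_p(V,L)\le H-G(L),\quad\text{with equality if }E(\ell\wedge L)^2\le V.\tag{4}$$
Likewise, a minimizer $a$ in (2) satisfies $n^{-1}\sum_ig_a(\hat\ell_i)^2\le V$, with equality if $a>0$. Moreover $0\le\hat H_V\le\hat H_z$, and $\hat H_V=\hat H_z$ whenever $n^{-1}\sum_i\hat\ell_i^2\le V$.

**Theorem 1** *For every $V>0$, $\hat H_V\in\mathcal C_n(V+2)$. If $V\ge9$, put $V^-=(\sqrt V-2)^2$ and $\delta_n=2\exp(-2n/h^4)$. Then for every $p\in P$,*

1. $E_p\hat H_V\ge\Theta_p(V^-,h)-4\zeta_{1,n}-h\delta_n$; *and*
2. *if $E(\ell\wedge h)^2\le V^-$, then $\Pr(\hat H_V\ne\hat H_z)\le\delta_n$.*

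*Proof.* Label invariance is clear, and $\hat H_V\le\hat H_z$ shows that $\hat H_V$ is conservative.

For the variance, write (2) as $\Phi(\hat\ell)$. The function $\Phi$ is nondecreasing and $(1/n)$-Lipschitz in each coordinate. Let $t^i$ be the vector $\hat\ell$ with its $i$th entry replaced by 0. Let $\tilde t^i$ be obtained from $t^i$ by recomputing the other entries from counts that omit $X_i$, with $h$ unchanged. Then $\tilde t^i$ does not depend on $X_i$. If $X_i$ has count $y\ge2$, the recomputation raises $y-1$ entries by $1/(y-1)$ each, and otherwise it changes nothing. Thus, with $a_i$ a minimizer for $t^i$,
$$0\le\Phi(\tilde t^i)-\Phi(t^i)\le\frac1n,\qquad 0\le\Phi(\hat\ell)-\Phi(t^i)\le\frac{g_{a_i}(\hat\ell_i)}n.$$
Let $a_j$ be the smallest of the $a_i$. The first-order condition for $t^j$ gives
$$\sum_ig_{a_i}(\hat\ell_i)^2\le\sum_ig_{a_j}(\hat\ell_i)^2\le nV+h^2.$$
Since $h^2\le n$, the Efron–Stein inequality (Boucheron, Lugosi & Massart, 2013, Theorem 3.1) yields
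$$Var(\hat H_V)\le\sum_iE[\Phi(\hat\ell)-\Phi(\tilde t^i)]^2\le\frac{nV+h^2+n}{n^2}\le\frac{V+2}n.$$

Next, let $\langle\cdot\rangle$ denote the average over $i$, and let $\|u\|^2=\langle u^2\rangle$. Put $\ell_i=-\ln p_{X_i}$, $t_i=\ell_i\wedge h$ and $u_i=(\hat\ell_i-\ell_i)_+$, so that $\hat\ell_i\le t_i+u_i$. From $\hat\ell_i\le1+\ln(n/y_{X_i})$ it follows that $\langle e^{\hat\ell-\ell}\rangle\le e\sum_kp_k=e$. As $x_+^2\le4e^{x-2}$,
$$\|u\|\le\sqrt{4/e}<5/4.\tag{5}$$
For $a>0$ let
$$r_a(t)=t-g_a(t)=\frac{at^2}{1+at}=\max_z\{(2z-z^2)t-z^2/a\}.$$
The maximum is attained at $z=ag_a(t)\in[0,1]$.

Suppose the minimizer $a$ in (2) is positive. Put $z_i=ag_a(\hat\ell_i)$, so that $\|z\|=a\sqrt V$. With $\sigma=\sqrt V-5/4$ and $c=\|z\|/\sigma$, (5) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\hat H_z-\hat H_V&=\langle(2z-z^2)\hat\ell\rangle-2\sqrt V\|z\|\le\langle(2z-z^2)t\rangle-2\sigma\|z\|\\&=\langle(2z-z^2)t-z^2/c\rangle-c\sigma^2\le\langle r_c(t)\rangle-c\sigma^2.\end{aligned}$$

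By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-\delta_n$ the empirical distribution function of the $t_i$ is uniformly within $h^{-2}$ of that of $\ell\wedge h$. Since $r_c$ increases from 0 to at most $ch^2$ on $[0,h]$, on this event $\langle r_c(t)\rangle\le Er_c(\ell\wedge h)+c$ for all $c>0$. Also $\sigma^2-1\ge V^-$ when $V\ge9$. On this event, therefore,
$$0\le\hat H_z-\hat H_V\le H-G(h)-\Theta_p(V^-,h).\tag{6}$$
By (4), this also holds when the minimizer is $a=0$. Part 2 follows from (4) and (6).

Taking expectations, and bounding the difference by $h$ off the event, gives
$$E_p\hat H_V\ge\Theta_p(V^-,h)-[B_n-G(h)]-h\delta_n.$$
Finally,
$$B_n-G(h)=\sum_kp_k\Big\{\ln(1/p_k)\wedge h-\sum_{v<n}\frac{(1-p_k)^v}v\Big\}.$$
The term in braces is at most $\min\{np_k,(1-p_k)^n/(np_k)\}\le4(1-p_k)^n$. This proves part 1. □

The lower bounds rest on the following integrated form of the Cramér–Rao inequality.

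**Lemma 1** *Let $Q_t$, $0\le t\le1$, be distributions on a countable set with $\|\sqrt{Q_t}-\sqrt{Q_u}\|_2\le A|t-u|$. If $T$ has variance at most $\sigma^2$ under each $Q_t$, then its means under $Q_0$ and $Q_1$ differ by at most $2A\sigma$.*

*Proof.* Take two members $Q,Q'$ at distance $\epsilon<1$. Let $\Delta$ be the difference of the two means and $c$ their midpoint. Then
$$|\Delta|=\Big|\sum(T-c)(\sqrt Q-\sqrt{Q'})(\sqrt Q+\sqrt{Q'})\Big|\le2\epsilon\sqrt{\sigma^2+\Delta^2/4},$$
so $|\Delta|\le2\epsilon\sigma/\sqrt{1-\epsilon^2}$. Sum over a partition of $[0,1]$ and let its mesh tend to zero. □

For $p,q\in P$, join $\sqrt p$ to $\sqrt q$ by the arc of the unit sphere, of length $\alpha=\arccos\sum_k\sqrt{p_kq_k}\le\pi/2$. The distributions on this arc are bounded by $2(p+q)$ and so lie in $P$. Since $2(1-\cos^nx)\le nx^2$, Lemma 1 applies to the laws of the sample with $A=\alpha\sqrt n$. Hence, if $Var(T)\le V/n$ along the arc,
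$$|E_pT-E_qT|\le2\alpha\sqrt V.\tag{7}$$

**Theorem 2** *Let $V\ge1$ and $T\in\mathcal C_n(V)$. For every $p\in P$ and $s\ge0$,*
$$E_pT\le\Theta_p\big(V+5H^2,\ \ln(nV)+2s\big)+5e^{-s}.$$

The proof lowers the entropy in two ways that an estimator of small variance cannot follow. The first thins the tail. The second merges very rare letters, which matters only when two of them occur together in the sample.

*Proof. Step 1.* It is first shown that every finitely supported $q$ satisfies
$$E_qT\le\Theta_q(V+5H(q)^2,\infty).\tag{8}$$
In this step $\ell$, $H$ and $E$ refer to $q$. Put $W=V+5H^2$ and $\epsilon=H^2/W\le1/5$. Let $a$ attain the minimum defining $\Theta_q(W,\infty)$. If $a=0$, then (8) holds because $T$ is conservative. Otherwise $g=g_a(\ell)$ satisfies $Eg^2=W$. Since $g\le\min\{\ell,1/a\}$, it follows that $W\le H/a$, that is, $aH\le\epsilon$.

Let $x=1-ag$ and $q'_k=q_kx_k^2/Ex^2$. Note that $Ex\ge1-aH$, that $x^2\ell=g-ag^2$, and that $(1-aH)^{-2}\le1+3aH$. Gibbs' inequality gives
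$$H(q')\le\frac{E(x^2\ell)}{Ex^2}\le(Eg-aW)(1+3aH)\le Eg-aW+3\epsilon aW.$$
The length of the arc from $q$ to $q'$ satisfies
$$\alpha\le\tan\alpha=\frac{\sqrt{Var(x)}}{Ex}\le\frac{a\sqrt W}{1-\epsilon}.$$
Because $V=W(1-5\epsilon)$ and $2\sqrt{1-5\epsilon}\le(2-3\epsilon)(1-\epsilon)$, this gives $2\alpha\sqrt V\le(2-3\epsilon)aW$. By (7),
$$E_qT\le H(q')+2\alpha\sqrt V\le Eg+aW,$$
which is (8).

*Step 2.* Let $L=\ln(nV)+2s$ and $\tau=e^{-L}$. Go through the letters with $0<p_k<\tau$ in order, collecting them into groups and closing a group as soon as its mass reaches $\tau$. This yields finitely many groups of mass in $[\tau,2\tau)$ and at most one remaining group, of mass $w\le\tau$. Let $q$ be obtained from $p$ by moving the mass of each group onto its first letter. Then $q$ has finite support and $H(q)\le H(p)$.

Join $q$ to $p$ by a path $p^t$ in $P$ as follows. The other letters and the group masses stay fixed, and the conditional distribution within each group moves at constant speed along its arc. Let $N$ be the number of observations that fall in a group occurring at least twice. Its law does not depend on $t$, and $EN\le2n^2\tau$.

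Let $S$ be the sample in which each observation that is alone in its group is replaced by the name of that group. Then $S$ determines which observations are equal, so $T$ is a function of $S$. Given the group or ungrouped letter of each observation, $S$ contains only $N$ further independent draws, each from a conditional distribution within a group. The Hellinger affinity of the laws of $S$ under $p^t$ and $p^u$ is therefore at least $E\cos^N(\pi|t-u|/2)$. Lemma 1 applies with $A=(\pi/2)\sqrt{EN}$ and gives
$$|E_pT-E_qT|\le\pi\sqrt{2nV\tau}=\pi\sqrt2\,e^{-s}.\tag{9}$$

Let $X\sim p$ and let $X'\sim q$ be its image under the merging. Then $-\ln q_{X'}\le\ell\wedge L$, except on the remaining group, where the expected excess is $w\ln(\tau/w)\le\tau$. Hence
$$\Theta_q(V+5H(q)^2,\infty)\le\Theta_p(V+5H(p)^2,L)+\tau.$$
Combining this with (8), (9) and $\tau\le e^{-s}/2$ completes the proof. □

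Theorems 1 and 2 meet under the following condition, which is what is meant by a regularly varying logarithmic tail.

**Condition 1** *$G$ is positive and regularly varying at infinity.*

**Corollary 1** *Let $V_n\to\infty$ with $\ln V_n=o(\ln n)$, and let $W_n=(\sqrt{V_n}+3)^2$. Then $\hat H_{W_n}$ has variance at most $(1+o(1))V_n/n$ uniformly on $P$. At every $p\in P$ satisfying Condition 1,*
$$B_n(p)\le H-E_p\hat H_{W_n}\le(1+o(1))\inf_{T\in\mathcal C_n(V_n)}(H-E_pT).$$

The competitor $T$ may be designed for the particular $p$, whereas $\hat H_{W_n}$ is not. The outer inequality concerns $\hat H_z$ itself. No label-invariant conservative estimator with variance at most $n^{-1+o(1)}$ uniformly on $P$ reduces its bias by a constant factor at any such $p$.

*Proof.* The variance bound is in Theorem 1, and the first inequality follows from $\hat H_{W_n}\le\hat H_z$. Put
$$s=\sqrt{\ln n},\qquad L=\ln(nV_n)+2s,\qquad D_n=H-\Theta_p\big((\sqrt{V_n}+1)^2,h\big).$$
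By (4), $D_n\ge G(h)$. For large $n$, $L\ge h$ and $(\sqrt{V_n}+1)^2\ge V_n+5H^2$. Theorems 1 and 2, with (3), then give
$$H-E_p\hat H_{W_n}\le D_n+4\zeta_{1,n}+h\delta_n,\qquad H-E_pT\ge D_n-[G(h)-G(L)]-5e^{-s}.$$
It remains to check that the error terms are $o(G(h))$. Regular variation gives $G(t)\sim G(h)$ whenever $t\sim h$, and $G(h)\ge h^{-C}$ for some $C$ and all large $n$. This handles every term except $\zeta_{1,n}$. With $t=\ln n-s$,
$$\zeta_{1,n}\le\Pr(\ell>t)+\exp(-e^s)\le G(t-1)-G(t)+\exp(-e^s)=o(G(h)).\qquad\square$$

**Example 1** Let $p_k\sim c/(k\ln^{2+\theta}k)$ with $\theta>0$. Then $\Pr(\ell>t)\sim ct^{-1-\theta}/(1+\theta)$, so Condition 1 holds and $G(h)$ has order $(\ln n)^{-\theta}$.

Suppose $\theta<1$. As $a\to0$,
$$Er_a(\ell)\sim c\int_0^\infty r_a(t)t^{-2-\theta}dt=Aa^\theta,\qquad A=\frac{c\pi}{\sin\pi\theta}.$$
Now $H-\Theta_p(V,\infty)=\max_a\{Er_a(\ell)-aV\}$, and by (3) it differs from $H-\Theta_p(V,h)$ by at most $G(h)$. If $V_n\to\infty$ and $V_n=o((\ln n)^{1-\theta})$, the bounds above therefore give
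$$\inf_{T\in\mathcal C_n(V_n)}(H-E_pT)\sim(1-\theta)A\Big(\frac{\theta A}{V_n}\Big)^{\theta/(1-\theta)},$$
and $\hat H_{V_n-2}$ attains this value asymptotically.

The next theorem assumes neither label invariance nor conservativeness. All implied constants may depend on $p$.

**Theorem 3** *Let $V_n>0$, and consider sequences of estimators with $Var_p(T_n)=O(V_n/n)$ for every $p\in P$.*

1. *Some such sequence is consistent at every $p\in P$ if and only if $V_n\to\infty$.*
2. *Some such sequence has $R_p(T_n)=O(R_p(\hat H_z)+1/n)$ at every $p\in P$ if and only if $\liminf V_n/\ln n>0$.*

*In both cases, when the condition holds, $T_n=\hat H_{V_n-2}$ serves for large $n$ and has variance at most $V_n/n$ throughout $P$. In the second case, $R_p(T_n)-R_p(\hat H_z)=o(n^{-j})$ for every $j$ and every $p\in P$.*

*Proof of sufficiency.* Put $V=V_n-2$. If $V\to\infty$, then (4) gives $\Theta_p(V^-,h)\ge H-G(h\wedge\sqrt{V^-})\to H$. By Theorem 1, the nonnegative variable $\hat H_z-\hat H_V$ has mean tending to zero, so $\hat H_V$ is consistent.

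Next, $E(\ell\wedge h)^2=o(h)$ by dominated convergence. If $\liminf V_n/\ln n>0$, part 2 of Theorem 1 therefore applies for large $n$. The two mean squared errors then differ by at most $(h+H)^2\delta_n$.

*Proof of necessity.* Give $P$ the metric
$$d(p,q)=\sum_k|p_k-q_k|+\sum_k|p_k\ln p_k-q_k\ln q_k|.$$
It is complete, since it identifies $P$ with a closed subset of $\ell^1\times\ell^1$. Finitely supported distributions are dense, and $H$ and each $B_m$ are continuous. By Fatou's lemma, $R_p(T)$ and $Var_p(T)=\frac12E_p(T-T')^2$ are lower semicontinuous in $p$, where $T'$ is an independent copy of $T$.

Given a finitely supported $p^0$ and $\eta>0$, let $u_M$ be uniform on $M$ new letters, and set
$$p^s=(1-s)p^0+su_M,\qquad0\le s\le s_M=\eta/\ln M.\tag{10}$$
This is an arc of length $\arcsin\sqrt{s_M}$. As $M\to\infty$, $H(p^{s_M})\to H(p^0)+\eta$ and $\sup_sd(p^s,p^0)\le\eta+o(1)$. Every nonempty open set therefore contains these arcs for some $p^0$, some $\eta$, and all large $M$.

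For part 1, the closed sets
$$A_j=\{p:Var_p(T_n)\le jV_n/n\text{ for all }n\ge j\}$$
cover $P$. By Baire's theorem one of them has nonempty interior. On arcs (10) inside it, (7) gives
$$|E_{p^{s_M}}T_n-E_{p^0}T_n|\le2\sqrt{jV_n}\,\arcsin\sqrt{\eta/\ln M}\tag{11}$$
for all $n\ge j$ and all large $M$. Suppose $V_n$ is bounded along a subsequence. Along it the variances vanish, so consistency forces the means to converge to the entropies. Letting $n\to\infty$ along the subsequence and then $M\to\infty$ in (11) gives $\eta\le0$, a contradiction.

For part 2, more is true. Suppose that $m_n\to\infty$, $\epsilon_n\to0$, and
$$R_p(T_n)=O\big(B_{m_n}(p)^2+\epsilon_n\big)\quad\text{for every }p\in P.\tag{12}$$
Add to the definition of $A_j$ the requirement that $R_p(T_n)\le j(B_{m_n}(p)^2+\epsilon_n)$ for all $n\ge j$. The sets remain closed and cover $P$, so (11) holds on arcs inside one of them. Take $M=\lceil\sqrt{m_n}\,\rceil$. A distribution on $K$ letters has $B_m\le K/m$, so the mean squared errors at both ends of the arc tend to zero. The left side of (11) then tends to $\eta$, and
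$$\liminf V_n/\ln m_n\ge\eta/(8j)>0.\tag{13}$$
Finally, $\hat H_z=\hat H_V$ for $V=h^2$, so $R_p(\hat H_z)\le B_n^2+(h^2+2)/n$. The hypothesis of part 2 thus implies (12) with $m_n=n$. □

## 3 Remarks

For $\hat H_z$ itself, the factor $1+H$ cannot be dropped. Applying (7) between a point mass and a uniform distribution on arbitrarily many letters gives $\sup_pVar_p(\hat H_z)\ge h^2/(\pi^2n)$. Passing to (2) with $V=\ln n$ thus lowers the worst-case variance from order $[\ln n]^2/n$ to order $\ln(n)/n$, with a negligible change of mean squared error at each $p\in P$. By (13), this order is needed even to match the bias that $\hat H_z$ has with $n^{0.01}$ observations.

The logarithm is forced only by very thick tails. Zhang's classes $P_1,P_2,P_3$ have $\zeta_{1,v}=O(v^{-\delta})$ for some $\delta>0$. Since $\Pr(\ell>\ln v)\le4\zeta_{1,v}$ for $v\ge2$, they have $E\ell^2<\infty$. By Theorem 1, $\hat H_{V_n}$ retains the mean squared error rates of $\hat H_z$ on these classes however slowly $V_n$ diverges.

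On a finite alphabet with smallest probability $p_0$, (5) shows that $\hat H_V=\hat H_z$ on every sample once $\sqrt V\ge\ln(1/p_0)+2$. The exponentially decaying bias is therefore retained too.

Theorem 2 needs some restriction on $T$, because the constant $H(p)$ has neither variance nor bias at $p$. Condition 1 excludes power tails, and no optimality of the bias is claimed for them.

## 4 The Cost of Bias Correction

Zhang also proposed bias-corrected versions of $\hat H_z$. The last result shows that no correction can be a uniform improvement, at any sample size. Let $\Delta_K$ be the set of distributions on $\{1,\dots,K\}$.

**Theorem 4** *Suppose $R_p(T)\le R_p(\hat H_z)$ for all $p\in\Delta_K$. Then at each $p\in\Delta_K$, either $T=\hat H_z$ almost surely or $E_pT<E_p\hat H_z\le H$.*

*Proof.* Let $\nu$ be the measure on $[0,1)$ consisting of the density $(1-t)^{-2}$ and a unit atom at 0. With $0^0=1$, put
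$$\phi(y)=\int\{t^y-1+y(1-t)\}\,\nu(dt),\qquad y\ge0.$$
Then $\phi(0)=0$. For $y>0$, integration by parts gives $\phi(y)=y\{\psi(y)-\psi(1)\}$, where $\psi$ is the digamma function. So (1) extends to real counts $y_k\ge0$ with sum $n$ by
$$\hat H_z(y)=\frac1n\Big\{\phi(n)-\sum_k\phi(y_k)\Big\}\ge H(y/n).\tag{14}$$
The inequality holds because $\psi(x)-\ln x$ is increasing.

Let $F$ be homogeneous of degree $n$, continuous on $[0,\infty)^K$, and smooth in the interior. Let $p^{k,t}$ be $p$ with its $k$th coordinate multiplied by $t$. For $p$ in the interior of $\Delta_K$ define
$$\mathcal AF(p)=\sum_k\int\{F(p^{k,t})-F(p)+(1-t)p_k\partial_kF(p)\}\,\nu(dt)+\{nH(p)-\phi(n)\}F(p).$$
On monomials $p^y=\prod_kp_k^{y_k}$ with real exponents as in (14),
$$\mathcal Ap^y=n\{H(p)-\hat H_z(y)\}p^y.\tag{15}$$
If $F\ge0$ and $F(p)=0$ at an interior point, then the gradient vanishes there, and
$$\mathcal AF(p)=\sum_k\int F(p^{k,t})\,\nu(dt)\ge0.\tag{16}$$

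Now let $F(p)=E_p(\hat H_z-T)$, regarded as a homogeneous polynomial. By (15),
$$E_p(\hat H_z-T)^2+\frac2n\mathcal AF(p)=R_p(T)-R_p(\hat H_z)\le0.\tag{17}$$
Argue by induction on $K$. For $K=1$, the error of $\hat H_z$ is zero, so $T=\hat H_z$. For $K\ge2$, the induction hypothesis gives the conclusion on the boundary of $\Delta_K$. It suffices to show that $F\ge0$ everywhere, since (16) and (17) then force $T=\hat H_z$ almost surely at any interior zero.

Suppose $F$ takes a value $-c<0$ on $\Delta_K$. As $F\ge0$ on the boundary, $F(p)\ge-C\min_kp_k$ for some $C$. For integers $N\ge n$ let
$$M_N(p)=\Big(\frac1K\sum_kp_k^{n/N}\Big)^N,$$
which lies between $K^{-N}$ and 1 on $\Delta_K$. Let $p^{(N)}$ minimize $F/M_N$, with minimum $-b_N\le-c$. This point is interior. Applying (16) to $F+b_NM_N$ and using $\mathcal AF\le0$ gives $\mathcal AM_N(p^{(N)})\ge0$.

Put $w_k=(p^{(N)}_k)^{n/N}$ and $q=w/\sum_kw_k$. Let $Z$ be multinomial with parameters $N$ and $q$. Expanding $M_N$ by the multinomial theorem and using (15) and (14), the last inequality gives
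$$H(p^{(N)})\ge E\hat H_z(nZ/N)\ge EH(Z/N)\ge H(q)-\frac KN\ge\ln\sum_kw_k-\frac KN.\tag{18}$$
The third step bounds Kullback–Leibler divergence by chi-square divergence, and the fourth uses $w_k\le1$.

Since $C\min_kp^{(N)}_k\ge-F(p^{(N)})\ge cK^{-N}$, each $w_k\ge(c/C)^{n/N}K^{-n}$. Pass to a subsequence along which $p^{(N)}\to p^*$, and suppose $p^*$ has $j$ positive coordinates. On those coordinates $w_k\to1$, so (18) yields
$$\ln j\ge H(p^*)\ge\ln\{j+(K-j)K^{-n}\}.$$
Hence $j=K$, and $p^*$ is interior.

In the interior, $M_N\to M=\prod_kp_k^{n/K}$ locally uniformly. Thus $b_N\to b\ge c$ along the subsequence, and $\Gamma=F+bM$ is nonnegative and vanishes at $p^*$. By (14), (15) and (17),
$$\mathcal A\Gamma(p)\le bn\{H(p)-\ln K\}M(p)\le0.$$
By (16), the only interior zero of $\Gamma$ in $\Delta_K$ is the uniform distribution $u$. Then $\Gamma(u^{k,t})>0$ for $0<t<1$, and (16) gives $\mathcal A\Gamma(u)>0$. This is a contradiction. □

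**Corollary 2** *If $R_p(T)\le R_p(\hat H_z)$ on $\Delta_K$, then*
$$\sup_{p\in\Delta_K}R_p(T)\ge2^{-10}\min\{1,(K-1)/n\}^2.$$

*Proof.* Theorem 4 gives $R_p(T)\ge B_n(p)^2$. Take $p$ with $j=\min\{K-1,n\}$ letters of probability $1/n$. Keeping only the terms $n\le v<2n$ gives $B_n(p)\ge j/(32n)$. □

For $n\gtrsim K/\ln K$, the minimax mean squared error on $\Delta_K$ has order $(K/(n\ln K))^2+(\ln K)^2/n$ (Wu & Yang, 2016). When $\sqrt n\ln n\ll K\ll n\ln n$, every estimator attaining that rate is therefore, for large $n$, strictly worse than $\hat H_z$ at some distribution. Theorem 4 does not quantify this loss, which may be very small.
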